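\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\Or}{\mathcal O}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ls}{\mathcal L}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Line Searches in Treespace Cross $2^{\Theta(\sqrt r)}$ Vistal Cells\\ per Data Tree in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet function of $n$ phylogenetic trees on $r+1$ leaves has one algebraic formula on each cell of the vistal subdivision of treespace. Skwerer, Provan and Marron proposed to speed up line searches by updating this formula as the search point passes from cell to cell. We show that the largest number of cells met by a line segment is $n\,2^{\Theta(\sqrt r)}$. The lower bound holds for fully resolved trees and survives small perturbations. For a suitable sample of four trees, the first step of their Newton method already meets $2^{\Omega(\sqrt r)}$ cells. The upper bound comes from a structure theorem: within an orthant, two rounds of $2^{O(\sqrt r)}$ linear tests on the squared edge lengths determine the support of the geodesic to a fixed tree. For searches over affine subspaces of dimension $p\le\min(n,\sqrt r)$ the worst case is $(n2^{\sqrt r})^{\Theta(p)}$. In contrast, a path that adjusts each edge length in turn meets only polynomially many cells.
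\end{abstract}

\section{Introduction}

In the treespace of Billera, Holmes and Vogtmann \cite{BHV}, the average of a sample of phylogenetic trees is defined by minimizing the Fr\'echet function, the sum of the squared distances to the sample. Each distance is given by a formula that depends on a combinatorial description of the geodesic, called its support. The regions on which all the supports are constant make up the vistal subdivision of Miller, Owen and Provan \cite{MOP}.

Skwerer, Provan and Marron \cite{SPM} minimize the Fr\'echet function on an orthant by a damped Newton method. Every new search point requires a geodesic to every data tree. In their final section they suggest accelerating the line searches by updating the objective function at the boundaries of vistal cells. Skwerer and Provan \cite{SP} give an algorithm that follows a segment from one boundary to the next. The cost of this approach depends on the number of cells that the segment meets. The subject of this paper is how large that number can be.

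The inequalities of \cite{MOP} give an upper bound of $2^{O(r)}$ for each data tree on $r+1$ leaves. We know of no better upper bound in the literature, and of no superpolynomial lower bound. Our main results are (1) a segment that meets about $2^{\sqrt{r/2}}$ cells for each data tree, and (2) a proof that no segment meets more than $2^{O(\sqrt r)}$ cells for each data tree. We also show that a segment with this many cells can be the first step of the Newton method of \cite{SPM}, taken from the starting point recommended there. Following every change of support along a line search therefore takes superpolynomially many updates in the worst case, although recomputing the geodesics takes polynomial time. The lower bound concerns this kind of tracking. It does not say that the mean is hard to compute.

The upper bound is the harder part. A support can change because a large set of edges moves at once, and there are exponentially many such sets. We show that it suffices to compare, to low precision, the weights of $2^{O(\sqrt r)}$ special sets of edges. Once those comparisons are known, $O(\sqrt r)$ further binary choices determine the orthant of any one leg of the geodesic. The special sets are found using the structure of the two trees, since their incompatibility graph may have quadratically many edges.

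Sec.~\ref{sec:background} gives background, and Sec.~\ref{sec:discussion} discusses the problem and related work. The theorems are stated in Sec.~\ref{sec:main}. Sec.~\ref{sec:closed} describes supports in terms of closed sets. The lower bounds are proved in Sec.~\ref{sec:lower} and the main upper bounds in Sec.~\ref{sec:upper}. Sec.~\ref{sec:conclusion} contains concluding remarks.

\section{Background}\label{sec:background}

\subsection{Phylogenetic trees and BHV treespace}

Our trees have leaves $0,1,\dots,r$, where $r\ge3$, and their interior vertices have degree at least three. An edge divides the leaves into two \emph{sides} and is identified with this split. Two splits are \emph{incompatible} if each side of one meets each side of the other. We often name a split by the side that avoids leaf $0$. Two such sets are incompatible exactly when they intersect and neither contains the other.

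Pendant edge lengths contribute a Euclidean factor to treespace and have no effect on supports, so we ignore them. Let $E_T$ be the set of interior edges of $T$, with lengths $|e|_T>0$. For a compatible set $E$, the trees $X$ with $E_X=E$ form an open orthant $\Or(E)$. Its \emph{ordinary coordinates} are $x_e=|e|_X$ and its \emph{squared coordinates} are $\xi_e=x_e^2$. When $|E|=r-2$ the orthant is \emph{maximal} and its trees are \emph{fully resolved}. Gluing the closures of the orthants along common faces gives the CAT(0) space $\T_r$ \cite{BHV}.

\subsection{Treespace geodesics}

Fix $E$ and $T$, and let $X$ vary in $\Or(E)$. Let $\A$ consist of the edges of $E$ that are incompatible with some edge of $T$. Let $\B$ consist of the edges of $T$ that are incompatible with some edge of $E$. The \emph{incompatibility graph} $G$ is the bipartite graph on $V=\A\cup\B$ that joins incompatible pairs. Note that $|V|\le 2r-4$. For a set $A$ of edges of one tree, $\norm A$ is the Euclidean norm of their lengths.

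\begin{thm}[{\cite{OP}, \cite[Thm.~1.2 and Lem.~1.4]{MOP}}]\label{thm:OP}
There is exactly one sequence $(A_1,B_1),\dots,(A_t,B_t)$ of pairs of nonempty sets, partitioning $\A$ and $\B$, with the following properties.
\begin{itemize}
\item[\rm(P1)] $A_i$ is compatible with $B_j$ whenever $i>j$.
\item[\rm(P2)] The numbers $\rho_l=\norm{A_l}^2/\norm{B_l}^2$ are strictly increasing.
\item[\rm(P3)] If $C\subseteq A_l$, $D\subseteq B_l$, and $A_l\setminus C$ is compatible with $D$, then $\norm C/\norm{A_l}\ge\norm D/\norm{B_l}$.
\end{itemize}
The distance satisfies $d(X,T)^2=\norm{E_X}^2+\norm{E_T}^2+2\phi_T(X)$, where
\begin{equation}\label{eq:phi}
\phi_T(X)=\sum_{l=1}^t\norm{A_l}\norm{B_l}-\sum_{e\in E\cap E_T}x_e|e|_T .
\end{equation}
The edges of the midpoint of the geodesic are those of the sets $A_l$ with $\rho_l>1$, those of the sets $B_l$ with $\rho_l<1$, and those of $(E\cup E_T)\setminus V$.
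\end{thm}

We call this sequence the \emph{support}; in \cite{MOP} it is called the minimal support. Property (P3) is written in its vertex cover form, which allows $C$ and $D$ to be empty or full. Multiplying all lengths of $X$, or all lengths of $T$, by a positive number leaves the support unchanged.

\subsection{Fr\'echet means and the vistal subdivision}

The Fr\'echet function of $T^1,\dots,T^n$ is $F(X)=\sum_i d(X,T^i)^2$. It is strictly convex along geodesics, and its minimizer is the mean $\bar T$ \cite{Sturm}. It is continuously differentiable on each maximal orthant \cite[Thm.~2.2]{MOP}. The mean of two trees is their midpoint.

A \emph{cell} is the set of all $X\in\Or(E)$ that have a given list of supports to $T^1,\dots,T^n$. In a maximal orthant, the closures of the full-dimensional cells are the pre-multi-vistal facets of \cite{SPM}.

Call $X$ \emph{generic} for $T$ if $\norm A\norm{B'}\ne\norm{A'}\norm B$ for all disjoint nonempty $A,A'\subseteq\A$ and all nonempty $B,B'\subseteq\B$. The generic points form an open dense subset of $\Or(E)$. At a generic point each inequality in (P2) and (P3) is either strict or true for all lengths. The support is therefore unchanged by small perturbations of the lengths in $X$ and $T$.

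\section{Problem Discussion}\label{sec:discussion}

A line search in \cite{SPM} follows a segment in ordinary coordinates. The updating algorithm of \cite{SP} follows a segment in squared coordinates, where cells are polyhedral. We treat both cases.

\begin{defn}
Let $N_p(n,r)$ be the largest number of cells met by an affine subspace of dimension at most $p$, over all open orthants of $\T_r$ and all samples of $n$ trees. Every bound on $N_p(n,r)$ below holds in both systems of coordinates.
\end{defn}

Skwerer and Provan analyze the work needed to find the next boundary, but do not bound the number of boundaries. They leave open when updating is preferable to recomputing, which takes $O(r^4)$ operations for each geodesic \cite{OP}.

The closest earlier results concern parametric minimum cuts. A single support consists of the solutions of a cut problem with one monotone parameter, and such solutions are nested \cite{GGT}. Moving $X$ introduces a second parameter, which need not be monotone. Carstensen \cite{Car} constructed parametric networks in which the number of breakpoints is exponential in the square root of the number of arcs; see also Mulmuley \cite{Mul}. Allman, Lo and McCormick \cite{ALM} obtained exponentially many cuts with two monotone parameters. Klimm, Lippke and Warode \cite{KLW} did the same with coefficients of polynomial bit length.

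Our lower bound is a binary counter of the kind used in these constructions, arranged so that it can be realized by trees. It represents each bit by two variables, as in monotone circuits, and uses geometrically decreasing weights, as in the simulation of circuits by flows \cite{GSS}. Products of variables are represented as in the selection problem of Rhys \cite{Rhys}.

Those constructions give lower bounds only. Two earlier ideas are related to our upper bound. Describing a weight vector by the signs of small integer combinations of its entries goes back to Frank and Tardos \cite{FT}. The sparse graph by which we join two trees is a relative of the display graph of Bryant and Lagergren \cite{BL}. We use no theorem from either paper.

\section{Bounds on the Number of Cells}\label{sec:main}

All implied constants in this section are absolute.

\subsection{Lines and affine subspaces}

\begin{thm}\label{thm:main}
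For all sufficiently large $r$ and all $n\ge1$,
\[
N_1(n,r)=n\,2^{\Theta(\sqrt r)} .
\]
Moreover, every segment in an open orthant can be divided into $n\,2^{O(\sqrt r)}$ intervals, each contained in one cell. For every $p\ge1$ we have $N_p(n,r)\le(n2^{\sqrt r})^{O(p)}$, and
\[
N_p(n,r)=(n2^{\sqrt r})^{\Theta(p)}\qquad\text{if } p\le\min(n,\sqrt r).
\]
\end{thm}

Here and below an interval may be a single point. Thm.~\ref{thm:main} is proved at the end of Sec.~\ref{sec:upper}. Its lower bounds come from the following explicit statement.

\begin{thm}\label{thm:lower}
Let $k\ge2$, $1\le p\le n$ and $r\ge2k^2+4kp$. In either system of coordinates there are $n$ fully resolved trees, a maximal orthant, and a $p$-dimensional affine subspace that meets the interiors of at least
\[
\bigl(\lfloor n/p\rfloor(2^k-1)+1\bigr)^p
\]
cells. This remains true after any sufficiently small perturbation of the data and the subspace.
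\end{thm}

The proof is in Sec.~\ref{sec:lower}. The upper bounds come from the next theorem, which is proved in Sec.~\ref{sec:upper}.

\begin{thm}[Structure theorem]\label{thm:structure}
Fix $T\in\T_r$ and an open orthant $\Or(E)$. There is a list $\Ls$ of linear forms in the squared coordinates, and a further list $\Ls_\tau$ for each sign vector $\tau$ of $\Ls$, with these properties.
\begin{itemize}
\item[\rm(i)] Each list has at most $2^{O(\sqrt r)}$ members.
\item[\rm(ii)] The support from $X\in\Or(E)$ to $T$ is determined by the sign vector $\tau$ of $\Ls$ at $X$ together with the sign vector of $\Ls_\tau$ at $X$.
\end{itemize}
\end{thm}

A change of support need not change the function $F$, since it may only reorder the terms of \eqref{eq:phi}. The next result shows that the function itself is also complicated. The \emph{analytic pieces} of a function on a segment are the intervals left after deleting the points where it is not real analytic.

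\begin{cor}\label{cor:pieces}
Let $r\ge18$ and $k=\lfloor\sqrt{r/2}\rfloor-1$. There are a tree $T$ and a segment in a maximal orthant, in ordinary coordinates, such that as $X$ traverses the segment
\begin{itemize}
\item[\rm(a)] the mean of $X$ and $T$ takes at least $2^k$ different topologies, and
\item[\rm(b)] $d(X,T)^2$ has at least $2^k/(2k+1)$ analytic pieces.
\end{itemize}
For every $T$, both numbers are at most $2^{O(\sqrt r)}$ when $X$ traverses any geodesic of $\T_r$.
\end{cor}

\subsection{The damped Newton method}

The starting point recommended in \cite[Sec.~5.1.3]{SPM} is the coordinatewise average $X_Q$, with $|e|_{X_Q}=\frac1n\sum_i|e|_{T^i}$ for $e\in E$. An absent edge counts as having length zero. The full Newton step from $X_Q$ is $\Delta=-(\nabla^2F(X_Q))^{-1}\nabla F(X_Q)$. For this step, the sufficient decrease and curvature conditions of \cite[Sec.~5.1.2]{SPM} are
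\begin{equation}\label{eq:wolfe}
\begin{aligned}
F(X_Q+\Delta)&\le F(X_Q)+c_1\nabla F(X_Q)\cdot\Delta,\\
\nabla F(X_Q+\Delta)\cdot\Delta&\ge c_2\nabla F(X_Q)\cdot\Delta .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:newton}
Let $r\ge18$ and $k=\lfloor\sqrt{r/2}\rfloor-1$. Fix $0<c_1<\frac12$, $c_1<c_2<1$ and $\theta>0$. There are four fully resolved trees whose mean $\bar T$ lies in a maximal orthant $\Or(E)$, with the following properties. The points $X_Q$ and $X_Q+\Delta$ are defined and lie in $\Or(E)$, the conditions \eqref{eq:wolfe} hold, and
\[
d(X_Q+\Delta,\bar T)\le\theta\,d(X_Q,\bar T).
\]
The segment from $X_Q$ to $X_Q+\Delta$ meets at least $2^k$ cells.
\end{thm}

The proof is in Sec.~\ref{sec:lower}. Thus tracking can be slow even when one Newton step almost solves the problem.

\subsection{Paths that vary few edge lengths}

\begin{prop}\label{prop:few}
A segment in an open orthant on which only $j$ edge lengths vary can be divided into $O(16^jnr^4)$ intervals, each contained in one cell. In particular, adjusting each length in turn joins any two points of the orthant by a path with $O(nr^5)$ changes of cell.
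\end{prop}

The proof is in Sec.~\ref{sec:closed}.

\section{Supports as chains of closed sets}\label{sec:closed}

Fix $E$ and $T$. A set $S\subseteq V$ is \emph{closed} if, for every $f\in S\cap\B$, it contains all the edges of $\A$ incompatible with $f$. Unions and intersections of closed sets are closed. By (P1), the sets
\[
S_j=\bigcup_{l\le j}(A_l\cup B_l),\qquad 0\le j\le t,
\]
are closed. We call them the \emph{chain of $X$}. The chain and the support determine each other.

For $w\in\mathbb R^V$ write $w(S)=\sum_{u\in S}w(u)$. A \emph{maximizer} of $w$ is a closed set of greatest weight. For $\lambda>0$ define
\[
w_{X,\lambda}(e)=-\xi_e\quad(e\in\A),\qquad w_{X,\lambda}(f)=\lambda|f|_T^2\quad(f\in\B).
\]
The next lemma restates the connection between geodesics and cuts found in \cite{OP}. Put $\rho_0=0$ and $\rho_{t+1}=\infty$.

\begin{lem}\label{lem:closure}
If $\rho_j\le\lambda\le\rho_{j+1}$, then $S_j$ is a maximizer of $w_{X,\lambda}$. It is the only maximizer if both inequalities are strict.
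\end{lem}

\begin{proof}
For a closed set $S$ put
\begin{equation}\label{eq:ab}
a_l=\frac{\norm{S\cap A_l}^2}{\norm{A_l}^2},\qquad b_l=\frac{\norm{S\cap B_l}^2}{\norm{B_l}^2}.
\end{equation}
By (P3), $0\le b_l\le a_l\le1$. We have $w_{X,\lambda}(S)=\sum_l\norm{B_l}^2(\lambda b_l-\rho_la_l)$. On the triangle $0\le b\le a\le1$, the function $\lambda b-\rho_la$ is largest only at $(1,1)$ if $\rho_l<\lambda$, and only at $(0,0)$ if $\rho_l>\lambda$. If $\rho_l=\lambda$, it is largest at both points.
\end{proof}

In particular, every member of the chain is the unique maximizer of some $w_{X,\lambda}$.

\begin{lem}\label{lem:candidates}
Let $\F$ be a family of closed sets. There is a list of at most $|\F|^4$ linear forms in $\xi$ whose signs determine the support, among all $X$ whose chain is contained in $\F$.
\end{lem}

\begin{proof}
For a set $P\subseteq V$ that meets $\B$, let $\rho(P)=\norm{P\cap\A}^2/\norm{P\cap\B}^2$. This is a linear form in $\xi$. Take all the forms $\rho(P)-\rho(P')$ in which $P$ and $P'$ meet $\B$ and are differences of two members of $\F$.

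Let $S\supseteq S_{j-1}$ be closed. In the notation of \eqref{eq:ab},
\[
\sum_{l\ge j}a_l\norm{A_l}^2\ \ge\ \sum_{l\ge j}b_l\rho_l\norm{B_l}^2\ \ge\ \rho_j\sum_{l\ge j}b_l\norm{B_l}^2 .
\]
Equality throughout forces $a_l=b_l=0$ for $l>j$, that is, $S\subseteq S_j$. So among the members $S\supset S_{j-1}$ of $\F$ for which $\rho(S\setminus S_{j-1})$ is defined, $S_j$ is the largest one that minimizes this ratio. Starting from $S_0=\emptyset$, the signs of the listed forms determine each $S_j$ in turn.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:few}]
Consider one data tree. Let $X,X'$ lie on the segment. Let $S,S'$ be the unique maximizers of $w=w_{X,\lambda}$ and $w'=w_{X',\lambda'}$, where $\lambda\le\lambda'$. Suppose that $S$ and $S'$ contain the same varying edges, and put $D=S\setminus S'$.

Since $S\cap S'$ is closed, $w(D)\ge0$. Since $D$ contains no varying edge, $w'(D)\ge w(D)$. Hence $S'\cup D$ is also a maximizer of $w'$, and so $S\subseteq S'$.

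The chains along the segment therefore lie in a family of at most $2^j(|V|+1)$ sets. Lem.~\ref{lem:candidates} gives $O(16^jr^4)$ forms that determine the support. Each is a polynomial of degree at most two along the segment. Divide the segment at the roots of those that do not vanish identically, for all $n$ data trees.
\end{proof}

\section{Construction of line searches with many cells}\label{sec:lower}

\subsection{A binary counter}

Fix $k\ge2$. For an odd integer $s$, define $\sigma(s)\in\{\pm1\}^k$ recursively by
\[
\sigma_i=\sign\Bigl(s-\sum_{j<i}\sigma_j2^{k-j}\Bigr).
\]
The argument is odd, so it is never zero. If $|s|\le2^k-1$, induction gives $|s-\sum_{j\le i}\sigma_j2^{k-j}|\le2^{k-i}-1$. If $|s|>2^k-1$, all the $\sigma_i$ have the sign of $s$. In either case,
\begin{equation}\label{eq:nearest}
\sum_i\sigma_i(s)2^{k-i}\ \text{ is the point of }[-(2^k-1),\,2^k-1]\text{ nearest to }s .
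\end{equation}

Let $\omega_i=2^{(k+2)(k-i)}$. For variables $y_i^\epsilon\in\{0,1\}$, with $1\le i\le k$ and $\epsilon=\pm1$, put
\begin{equation}\label{eq:Phi}
\Phi_s(y)=\sum_{i,\epsilon}\omega_i\,y_i^\epsilon\Bigl[\epsilon s+\sum_{j<i}2^{k-j}\bigl(2y_j^{-\epsilon}-1\bigr)\Bigr].
\end{equation}
Say that $y$ \emph{encodes} $\sigma$ if $y_i^\epsilon=1$ exactly when $\epsilon=\sigma_i$.

\begin{lem}\label{lem:counter}
For odd $s$, the vector encoding $\sigma(s)$ maximizes $\Phi_s$. Every other vector has a value smaller by at least $1$.
\end{lem}

\begin{proof}
Let $y$ maximize $\Phi_s$, and suppose that it agrees with the encoding of $\sigma=\sigma(s)$ at all indices $j<i$. Then $2y_j^{-\epsilon}-1=-\epsilon\sigma_j$ for $j<i$. The bracket multiplying $y_i^\epsilon$ in \eqref{eq:Phi} is therefore $\epsilon(s-\sum_{j<i}\sigma_j2^{k-j})$. This is at least $1$ if $\epsilon=\sigma_i$, and at most $-1$ otherwise.

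Raising $y_i^\epsilon$ from $0$ to $1$ changes $\Phi_s$ by $\omega_i$ times this bracket, plus a contribution from later brackets. That contribution lies between $0$ and $2^{k-i+1}\sum_{l>i}\omega_l\le\omega_i/2$. So $y$ also agrees with the encoding at index $i$. Induction gives uniqueness, and the gap follows because $\Phi_s$ takes integer values.
\end{proof}

Expanding \eqref{eq:Phi} gives
\begin{equation}\label{eq:expand}
\Phi_s(y)=\sum_{i,\epsilon}u_i^\epsilon(s)\,y_i^\epsilon+\sum_{i\ne j}\gamma_{ij}\,y_i^+y_j^-,
\end{equation}
where
\[
u_i^\epsilon(s)=\omega_i\Bigl(\epsilon s-\sum_{j<i}2^{k-j}\Bigr),\qquad \gamma_{ij}=2^{k+1-\min(i,j)}\,\omega_{\max(i,j)}>0 .
\]

\subsection{Realizing the counter by trees}

Assume $r\ge2k^2+4kp$. Choose pairwise disjoint subsets of $\{1,\dots,r\}$ of two kinds:
\begin{itemize}
\item a set $e_i^\epsilon=\{\ell_{i1}^\epsilon,\dots,\ell_{ik}^\epsilon\}$ of $k$ leaves, for each $i$ and $\epsilon$;
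\item a set $g_{ia}^\epsilon$ of two leaves, for each $i$, $\epsilon$ and $a\in\{1,\dots,p\}$.
\end{itemize}
These are compatible splits. Add \emph{filler} edges to obtain a maximal compatible set $E$. Let $M$ be a large integer. For $s=(s_1,\dots,s_p)$, define $X(s)$ by
\[
|e_i^\epsilon|=3M,\qquad |g_{ia}^\epsilon|=4M-\frac{u_i^\epsilon(s_a)}{8M},
\]
with all filler edges of length $1/M$. This parametrizes a $p$-dimensional affine subspace. For squared coordinates use $|g_{ia}^\epsilon|^2=16M^2-u_i^\epsilon(s_a)$ instead. If $s$ ranges over a bounded set, then $X(s)\in\Or(E)$ once $M$ is large.

For $a\in\{1,\dots,p\}$ and an even integer $\delta$, let the tree $T^{a,\delta}$ have the pairwise disjoint splits
\[
f_{ij}=\{\ell_{ij}^+,\ell_{ji}^-\}\quad(i\ne j),\qquad f_i^\epsilon=\{\ell_{ii}^\epsilon,\ \text{one leaf of }g_{ia}^\epsilon\},
\]
with lengths
\[
|f_{ij}|=\sqrt{\gamma_{ij}},\qquad |f_i^\epsilon|=5M-\frac{\epsilon\,\omega_i\,\delta}{10M}.
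\]
Resolve it fully with filler edges of length $1/M$. Among the named edges of $E$, the split $f_{ij}$ is incompatible with exactly $e_i^+$ and $e_j^-$. The split $f_i^\epsilon$ is incompatible with exactly $e_i^\epsilon$ and $g_{ia}^\epsilon$.

Say that a closed set \emph{encodes} $\sigma$ if it contains $e_i^\epsilon$ exactly when $\epsilon=\sigma_i$. Closed sets encoding different sign vectors are incomparable. So the members of one chain encode at most one sign vector between them.

\begin{lem}\label{lem:realize}
Fix a vector $s$ of odd integers, and fix $a$ and $\delta$. For large $M$, every maximizer of $w_{X(s),1}$ relative to $T^{a,\delta}$ encodes $\sigma(s_a-\delta)$. The same holds after any sufficiently small change in the lengths of the two trees.
\end{lem}

\begin{proof}
As $M\to\infty$,
\[
|f_i^\epsilon|^2-|g_{ia}^\epsilon|^2-|e_i^\epsilon|^2=u_i^\epsilon(s_a-\delta)+O(M^{-2}).
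\]
Let $S$ be closed, and let $y_i^\epsilon$ indicate whether $e_i^\epsilon\in S$. Consider the contribution of the triple $e_i^\epsilon,g_{ia}^\epsilon,f_i^\epsilon$ to the weight of $S$. If $y_i^\epsilon=0$, then $f_i^\epsilon\notin S$ and the contribution is at most $0$. If $y_i^\epsilon=1$, then either all three edges are in $S$ or the contribution is at most $-9M^2$.

The edge $f_{ij}$ can lie in $S$ only if $y_i^+y_j^-=1$. The edges $g_{ia'}^\epsilon$ with $a'\ne a$ contribute at most $0$, and the filler edges contribute $O(M^{-2})$. By \eqref{eq:expand},
\[
w_{X(s),1}(S)\le\Phi_{s_a-\delta}(y)+O(M^{-2}).
\]
For each $y$ this bound is attained up to $O(M^{-2})$. To see this, take the triples with $y_i^\epsilon=1$, the edges $f_{ij}$ with $y_i^+y_j^-=1$, and all filler edges in $\A$. This set is closed.

By Lem.~\ref{lem:counter}, for large $M$ every closed set that does not encode $\sigma(s_a-\delta)$ falls short of the maximum by at least $\frac12$. Weights depend continuously on lengths, which gives the last assertion.
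\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $m=\lfloor n/p\rfloor$. Use the trees $T^{a,\delta}$ with $1\le a\le p$ and $\delta=2c(2^k-1)$ for $c=0,\dots,m-1$. Repeat trees if necessary to obtain $n$ of them. Call $X(s)$ a \emph{test point} if every $s_a$ is an odd integer in
\[
[-(2^k-1),\ (2m-1)(2^k-1)].
\]
There are $(m(2^k-1)+1)^p$ test points. Choose $M$ so that Lem.~\ref{lem:realize} applies to every test point and every data tree.

By Lem.~\ref{lem:closure}, the chain of $X(s)$ relative to $T^{a,\delta}$ contains a maximizer of $w_{X(s),1}$. The support therefore determines $\sigma(s_a-\delta)$. By \eqref{eq:nearest}, it determines the point nearest to $s_a$ in $[\delta-(2^k-1),\delta+(2^k-1)]$. These $m$ intervals tile the range of $s_a$, so the list of supports determines $s$. Distinct test points thus lie in distinct cells.

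A small translation of the subspace makes every test point generic for every data tree, and preserves the conclusion of Lem.~\ref{lem:realize}. The test points are then interior to their cells. Both properties survive further small perturbations.
\end{proof}

The example has polynomial size. Rounding each $\sqrt{\gamma_{ij}}$ to a multiple of $1/M$ leaves all the error terms above bounded by $2^{O(k^2)}(nr)^{O(1)}/M$. So the test points can be placed in distinct cells using, after scaling, integer lengths of $O(r+\log n)$ bits in ordinary coordinates.

In the next two proofs we take $p=n=1$, ordinary coordinates, $T=T^{1,0}$ and $k=\lfloor\sqrt{r/2}\rfloor-1$. Then $k\ge2$ and $2k^2+4k\le r$. Let $U$ and $U'$ be the first and last of the $2^k$ test points.

\begin{proof}[Proof of Cor.~\ref{cor:pieces}(a) and (b)]
The edges of $\A$ missing from the midpoint are those in $S_j$, where $j$ is the last index with $\rho_j\le1$. This set is a maximizer of $w_{X,1}$. So at the test point $X(s)$, the midpoint lacks $e_i^+$ exactly when $\sigma_i(s)=1$. This proves (a).

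For each possible support, the right side of \eqref{eq:phi} is an analytic function on all of $\Or(E)$. Call it a \emph{formula}. There are finitely many formulas. Translate the segment $[U,U']$ slightly, so that the test points are generic and any two formulas that differ as functions differ at $U$.

Consider the test points in one analytic piece. Their formulas agree with $\phi_T$ on that piece. They therefore agree with each other on the whole segment, and so are the same function $\phi$ on $\Or(E)$. If $e=e_i^+$ belongs to the pair $(A_l,B_l)$ of one of these supports, then
\[
\frac{\partial\phi}{\partial x_e}=x_e\frac{\norm{B_l}}{\norm{A_l}} .
\]
Hence the function $X\mapsto\norm{A_l}/\norm{B_l}$ is the same for all these supports. It is convex, so the set where it is at most $1$ meets the segment in an interval.

Each $\sigma_i$ thus changes at most twice along the test points of the piece. Distinct test points have distinct sign vectors, so the piece contains at most $2k+1$ of them. This proves (b).
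\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:newton}]
We may assume that $U$ is generic for $T$. For large $M$ the point $Y=U'/2$ satisfies $0<Y_e<U_e$ for all $e\in E$. Every test point is a positive multiple of a point of $[U,Y]$. By Lem.~\ref{lem:realize}, every segment with endpoints sufficiently close to $U$ and $Y$ has at least $2^k$ different supports to $T$.

The edges of a tree of maximum degree three can be properly colored with three colors. So we may write $E=E_1\cup E_2\cup E_3$, where the $E_c$ are disjoint matchings. To build $T^c$, contract the edges of $E_c$ and resolve each resulting vertex of degree four in a different way. This replaces each $e\in E_c$ by a split $e'$ that is incompatible with $e$ and with no other member of $E$. Give $e'$ length $4(U_e-Y_e)$, and give each $e\notin E_c$ length $2U_e$.

The incompatibility graph for $T^c$ is a matching. Its support is obtained by sorting the pairs $(\{e\},\{e'\})$ by ratio and merging ties. Thus
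\[
\phi_{T^c}(X)=\sum_{e\in E_c}4(U_e-Y_e)x_e-\sum_{e\notin E_c}2U_ex_e,\qquad \sum_{c=1}^3\phi_{T^c}(X)=-4\,Y\cdot X .
\]
Let $T^4=\eta T$ with $\eta>0$. On $\Or(E)$,
\[
F(X)=4\norm{X-Y}^2+2\eta\,\phi_T(X)+\text{constant}.
\]

Now let $\eta\to0$. Then $X_Q\to U$. Since $\phi_T$ is analytic near $U$, we get $\nabla F(X_Q)\to8(U-Y)$ and $\nabla^2F(X_Q)\to8I$. Hence $X_Q+\Delta\to Y$. On any fixed small ball about $Y$, the minimum of $F$ is eventually attained in the interior. By convexity it is then the global minimum, so $\bar T\to Y$. Finally,
\begin{gather*}
F(X_Q+\Delta)-F(X_Q)\to-4\norm{U-Y}^2,\qquad \nabla F(X_Q)\cdot\Delta\to-8\norm{U-Y}^2,\\
\nabla F(X_Q+\Delta)\cdot\Delta\to0 .
\end{gather*}
These limits give \eqref{eq:wolfe} and the distance inequality for small $\eta$. The supports to $T^4$ are the supports to $T$, so the step meets at least $2^k$ cells.
\end{proof}

\section{Combinatorial analysis of the vistal subdivision}\label{sec:upper}

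Fix $E$ and $T$. A \emph{step} is a pair of closed sets $S\subsetneq S'$, and its \emph{difference} is $P=S'\setminus S$. The step is \emph{connected} if $P$ induces a connected subgraph of $G$. The steps of an increasing sequence of closed sets are its consecutive pairs.

Lem.~\ref{lem:link} and Lem.~\ref{lem:small} produce a family $\Z$ of sets such that, in any increasing sequence, few connected steps have their difference outside $\Z$. Lem.~\ref{lem:type} shows that coarse information about the weights of the members of $\Z$ leaves few possible maximizers. The proofs of Thm.~\ref{thm:structure} and Thm.~\ref{thm:main} follow at the end of the section.

\subsection{Connected steps in a pair of trees}

In this subsection $X$ and $T$ are regarded as graphs on disjoint vertex sets, with their pendant edges included. Each has at most $2r$ vertices and at most $2r-1$ edges.

Let $g$ be an edge of either tree, with sides $W$ and $\overline W$. In the \emph{other} tree, let $R(g)$ be the intersection of the subtree spanned by $W$ with the subtree spanned by $\overline W$. An edge lies in the subtree spanned by $W$ exactly when both its sides meet $W$. This gives two facts.
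\begin{itemize}
\item If $R(g)$ is nonempty, it is a subtree whose edges are exactly the edges incompatible with $g$.
\item $R(g)$ is empty exactly when $g$ is a split of both trees. In that case any edge on the path joining the two spanned subtrees has the split $g$.
\end{itemize}

Form a multigraph $H$ from the two trees by adding \emph{links}. If $R(g)$ is nonempty, choose one of its vertices and link it to both ends of $g$. If $g$ is a split of both trees, link each of its ends in $X$ to the corresponding end in $T$. There are at most two links for each tree edge, so $H$ has fewer than $12r$ edges. The \emph{volume} $\vol$ of a set of vertices is the sum of their degrees in $H$. The total volume is less than $24r$.

For a closed set $S$, let $X_S$ be the spanning forest of $X$ with edge set $S\cap\A$. Let $T_S$ be the spanning forest of $T$ with edge set $\B\setminus S$.

Let $S\subsetneq S'$ be a connected step whose difference $P$ has at least two elements. For $f\in P\cap\B$, the subtree $R(f)$ lies in $X_{S'}$. Since $P$ is connected in $G$, all of $P\cap\A$ lies in one component $K$ of $X_{S'}$. Similarly, $R(e)$ lies in $T_S$ for $e\in P\cap\A$. So all of $P\cap\B$ lies in one component $K'$ of $T_S$.

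\begin{lem}\label{lem:link}
Let $e\in P\cap\A$ and $f\in P\cap\B$ be incompatible. Let $J$ be either component of $K-e$, and let $J'$ be either component of $K'-f$. Then a link joins $J$ to $J'$.
\end{lem}

\begin{proof}
Let $I$ be the side of $e$ on which $J$ lies, and let $I'$ be the side of $f$ on which $J'$ lies. Choose a leaf $\ell\in I\cap I'$. Neither $K$ nor $K'$ contains a leaf, since their edges are interior.

The path in $X$ from $\ell$ to $K$ ends with an edge $g$ at a vertex $z\in J$. Let $W$ be the side of $g$ that contains $\ell$. Then $W\subseteq I$. Define $g'$, $z'\in J'$ and $W'\subseteq I'$ in the same way in $T$.

Since $K$ and $K'$ are components, $g\notin S'\cap\A$ and $g'\notin\B\setminus S$. The sets $S$ and $S'$ are closed, so
\begin{equation}\label{eq:incomp}
\begin{aligned}
&\text{every edge incompatible with $g$ lies in $\B\setminus S'$, and}\\
&\text{every edge incompatible with $g'$ lies in $S\cap\A$.}
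\end{aligned}
\end{equation}
In particular, $g$ and $g'$ are compatible. The set $W\cap W'$ contains $\ell$, and $\overline W\cap\overline{W'}$ contains the nonempty set $\overline I\cap\overline{I'}$. Hence one of $W$ and $W'$ contains the other.

If $W=W'$, then $z$ and $z'$ are corresponding ends of a common split, and they are linked.

Suppose that $W'\subsetneq W$, and consider the subtrees of $T$ spanned by $W$ and by $\overline W$. The first contains $z'$, which lies on the path from $\ell$ to any leaf of $W\setminus W'$. The second contains $f$, because $\overline W\supseteq\overline I$ meets both sides of $f$. So both subtrees meet $J'$. If they were disjoint, $J'$ would contain the path joining them, and hence an edge with the split $g$. This is impossible, because the edges of $J'$ lie in $\B$ and so are not splits of $X$.

Three pairwise intersecting subtrees of a tree have a common vertex. Thus $R(g)$ meets $J'$. By \eqref{eq:incomp}, the edges of $R(g)$ lie in $T_S$ and differ from $f$. So $R(g)\subseteq J'$, and the link from $z$ to $R(g)$ joins $J$ to $J'$.

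The case $W\subsetneq W'$ is symmetric, using the second line of \eqref{eq:incomp}.
\end{proof}

\begin{lem}\label{lem:small}
For every integer $v\ge1$ there is a family $\Z$ of at most $5r\,2^{8v}$ subsets of $V$ with the following property. In any increasing sequence of closed sets, at most $24r/v$ steps are connected and have their difference outside $\Z$.
\end{lem}

\begin{proof}
Put every one-element subset of $V$ into $\Z$. Also include every $P\subseteq V$ for which some vertex set $\Lambda$, connected in $H$ and of volume at most $4v$, contains an end of each edge of $P$.

To count the sets $\Lambda$, search $\Lambda$ from one of its vertices in a fixed order. At each vertex reached, record for each incident edge of $H$ whether the other end lies in $\Lambda$. The starting vertex and this record, padded to $4v$ bits, determine $\Lambda$. So there are at most $4r\,2^{4v}$ sets $\Lambda$. Each gives at most $2^{4v}$ sets $P$, and therefore $|\Z|\le2r+4r\,2^{8v}\le5r\,2^{8v}$.

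Now take a connected step $S\subsetneq S'$ with difference $P\notin\Z$, and define $K$ and $K'$ as above. Deleting the edges of $P$ breaks $K$ into components of $X_S$. Let $K_0$ be one of greatest volume. The same deletion breaks $K'$ into components of $T_{S'}$. Let $K_0'$ be one of greatest volume.

For $e\in P\cap\A$, let $J_e$ be the component of $K-e$ that avoids $K_0$. For $f\in P\cap\B$, let $J_f$ be the component of $K'-f$ that avoids $K_0'$. The vertices of all these subtrees form the set
\[
\Lambda=(K\setminus K_0)\cup(K'\setminus K_0').
\]
By Lem.~\ref{lem:link}, a link joins $J_e$ to $J_f$ whenever $e$ and $f$ are adjacent in $G$. Since $P$ is connected in $G$, the set $\Lambda$ is connected in $H$. It contains an end of every edge of $P$, so $\vol(\Lambda)>4v$. Hence
\begin{equation}\label{eq:heavy}
\vol(K\setminus K_0)>2v\qquad\text{or}\qquad\vol(K'\setminus K_0')>2v .
\end{equation}

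Define $\Psi(S)=\sum_C\min(\vol(C),v)$, where $C$ ranges over the components of $X_S$. This number lies between $0$ and $\vol(X)$, and it does not increase as $S$ grows. We claim that it falls by at least $v$ in a step with $\vol(K\setminus K_0)>2v$.

After the step, $K$ contributes $v$. Before the step, the components inside $K$ contribute at least $2v$. Indeed, if $\vol(K_0)\ge v$, then $K_0$ contributes $v$ and the others together contribute at least $v$. If $\vol(K_0)<v$, then every component contributes its whole volume. This proves the claim.

So the first alternative in \eqref{eq:heavy} occurs at most $\vol(X)/v$ times. Applying the same argument to the forests $T_S$, with the sequence read backwards, shows that the second occurs at most $\vol(T)/v$ times.
\end{proof}

\subsection{Maximizers of weight vectors of one type}

Fix the family $\Z$ of Lem.~\ref{lem:small} for $v=\lceil\sqrt r\,\rceil$. Call a step \emph{large} if it is connected and its difference is not in $\Z$. An increasing sequence has at most $24\sqrt r$ large steps.

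Let $q=4r^2$, so that $q>|V|(|V|+1)$. The \emph{type} of $w\in\mathbb R^V$ is the vector of signs of the numbers
\begin{equation}\label{eq:type}
q\,w(P)-\kappa\,w(P'),\qquad P,P'\in\Z,\quad\kappa\in\{-q,\dots,q\}.
\end{equation}
There are $2^{O(\sqrt r)}$ of these. Multiplying $w$ by a positive number changes neither its type nor its maximizers.

\begin{lem}\label{lem:type}
For each type, at most $2^{24\sqrt r}$ closed sets occur as the unique maximizer of a weight vector of that type.
\end{lem}

\begin{proof}
For closed sets $L\subseteq U$, let $h(L,U)$ be the greatest number of large steps in an increasing sequence from $L$ to $U$. Let $\F$ be a nonempty family in which each member $S$ is the unique maximizer of some $w_S$ of the given type. Put $L=\bigcap\F$ and $U=\bigcup\F$. We prove
\begin{equation}\label{eq:induction}
|\F|\le2^{h(L,U)}
\end{equation}
by induction on $|\F|$. We may assume that $|\F|\ge2$.

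Call two elements of $U\setminus L$ equivalent if they belong to the same members of $\F$. An \emph{atom} is a connected component of the subgraph of $G$ induced by an equivalence class. Every member of $\F$ is the union of $L$ and some atoms.

List the atoms as $P_1,P_2,\dots$, in nonincreasing order of the number of members that contain them. Suppose that $f\in P_j\cap\B$ is incompatible with $e$. Then $e$ lies in every member that contains $f$. So $e$ lies in $L$, in $P_j$, or in an earlier atom. It follows that the sets
\[
L_j=L\cup P_1\cup\dots\cup P_j
\]
are closed.

\medskip\noindent\emph{Claim: some atom is not in $\Z$.}
Suppose that every atom is in $\Z$. Fix $S^*\in\F$ and write $w=w_{S^*}$. Since $w$ separates $S^*$ from the other members, some atom has nonzero weight. Let $P^*$ be an atom for which $|w(P^*)|$ is greatest.

The type determines the sign of $w_S(P^*)$. After rescaling the vectors, we may therefore assume that $w_S(P^*)=w(P^*)\in\{1,-1\}$ for all $S\in\F$. For any atom $P$, the number $q\,w(P)$ lies in $[-q,q]$. By \eqref{eq:type} with $P'=P^*$, the numbers $q\,w(P)$ and $q\,w_S(P)$ compare in the same way with every integer in that interval. Hence $|w(P)-w_S(P)|\le1/q$. Since $w_S(S)\ge w_S(S^*)$, and $S$ and $S^*$ differ in at most $|V|$ atoms,
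\begin{equation}\label{eq:near}
w(S)\ge w(S^*)-|V|/q\qquad\text{for all }S\in\F .
\end{equation}

Choose one member of $\F$ that contains $P^*$ and one that does not. For each $u\notin P^*$ adjacent in $G$ to $P^*$, also choose a member that contains exactly one of $u$ and $P^*$. Such a member exists by the definition of an atom. We have chosen $b\le|V|+1$ members, counted with repetition. Let $\chi$ be the sum of their indicator vectors.

On $P^*$ we have $1\le\chi\le b-1$. For incompatible $e\in\A$ and $f\in\B$ we have $\chi(f)\le\chi(e)$, and the inequality is strict if exactly one of $e,f$ lies in $P^*$. So the integer vector
\[
\chi'=\chi+w(P^*)\,\mathbf 1_{P^*}
\]
takes values in $\{0,\dots,b\}$ and satisfies $\chi'(f)\le\chi'(e)$ for every incompatible pair. It is the sum of the indicator vectors of the $b$ closed sets $\{u:\chi'(u)\ge j\}$, for $1\le j\le b$. Using \eqref{eq:near},
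\[
b\,w(S^*)\ \ge\ w\cdot\chi'\ =\ w\cdot\chi+1\ \ge\ b\,w(S^*)-\frac{b|V|}{q}+1 .
\]
This contradicts $b|V|<q$, and the claim is proved.

\medskip
Let $P$ be an atom outside $\Z$. Divide $\F$ into the members that contain $P$ and the members disjoint from $P$. Both parts are nonempty. Let $\F'$ be either part, with intersection $L'$ and union $U'$. Each of $L'$ and $U'$ is the union of $L$ and some atoms, and either $P\subseteq L'$ or $P\cap U'=\emptyset$.

After repetitions are removed, the closed sets $L_j\cap L'$ lead from $L$ to $L'$ one atom at a time. The closed sets $L_j\cup U'$ lead from $U'$ to $U$ in the same way. One of these two sequences has a step with difference $P$, and that step is large. Inserting an optimal sequence from $L'$ to $U'$ between them gives
\[
h(L',U')\le h(L,U)-1 .
\]
By induction each part has at most $2^{h(L,U)-1}$ members. This proves \eqref{eq:induction}.
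\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Thm.~\ref{thm:structure}]
Let $m=2^{O(\sqrt r)}$ be the number of expressions in \eqref{eq:type}. At $w=w_{X,\lambda}$ each has the form $\beta\lambda-\alpha(\xi)$, where $\beta$ is a constant and $\alpha$ is a linear form. Let $\Ls$ consist of all the forms $\alpha$, together with all differences of two of the roots $\alpha/\beta$ for which $\beta\ne0$. Then $|\Ls|\le m+m^2$.

The sign vector $\tau$ of $\Ls$ at $X$ determines the signs of the expressions with $\beta=0$. It also determines how the roots are ordered relative to each other and to $0$. So $\tau$ determines the set of types taken by $w_{X,\lambda}$ for $\lambda>0$, and this set has at most $2m+1$ elements.

By Lem.~\ref{lem:closure} and Lem.~\ref{lem:type}, the chains of all $X$ with sign vector $\tau$ lie in one family $\F_\tau$ of at most $(2m+1)2^{24\sqrt r}$ closed sets. Let $\Ls_\tau$ be the list that Lem.~\ref{lem:candidates} gives for $\F_\tau$.
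\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $D=2^{O(\sqrt r)}$ bound the lengths of the lists in Thm.~\ref{thm:structure}. On an affine subspace, in either system of coordinates, each listed form is a polynomial of degree at most two.

For one data tree, the first list divides a segment into at most $4D+1$ intervals on which its signs are constant. The appropriate second list divides each of these into at most $4D+1$ intervals. Overlaying the divisions for all data trees gives at most $n(4D+1)^2$ intervals, each contained in one cell.

For $p\ge2$ we use the following bound on sign vectors \cite[Thm.~6.2.1]{Mat}. If $m\ge p$, then $m$ real polynomials of degree at most two in $p$ variables have at most $(100m/p)^p$ sign vectors. By padding the list, any $m\ge1$ such polynomials have at most $(100m)^p$. Apply this to the $n$ first lists together. Then, for each outcome, apply it to the $n$ corresponding second lists. We obtain
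\[
N_p(n,r)\le(100nD)^{2p}=(n2^{\sqrt r})^{O(p)} .
\]

For the lower bounds, let $p\le\min(n,\sqrt r)$ and $k=\lfloor\sqrt r/5\rfloor$. Then $2k^2+4kp\le r$. For large $r$, Thm.~\ref{thm:lower} gives
\[
N_p(n,r)\ge\Bigl(\frac n{2p}\,2^{k-1}\Bigr)^p\ge\bigl(n\,2^{\sqrt r/6}\bigr)^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the last assertion of Cor.~\ref{cor:pieces}]
A geodesic consists of $O(r)$ points and open segments, each lying in an open orthant \cite{OP}. By the preceding proof it can be divided into $2^{O(\sqrt r)}$ such points and segments on which the support to $T$ is constant. On each of them $d(X,T)^2$ is analytic. By Thm.~\ref{thm:OP}, the midpoint takes $O(r)$ topologies on each.
\end{proof}

\section{Concluding remarks and research directions}\label{sec:conclusion}

Updating the Fr\'echet function at every cell boundary of a line search takes $n\,2^{\Theta(\sqrt r)}$ updates in the worst case. An optimization method, however, needs the supports only at the points where it evaluates the function. By Prop.~\ref{prop:few}, it can pass from one such point to the next with polynomially many updates if it adjusts each edge length in turn.

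Several questions remain. We have not determined the constant in the exponent. Our lower bound gives $1/\sqrt2$, and we have made no attempt to optimize the upper bound. For subspaces, Thm.~\ref{thm:main} gives matching bounds only when $p\le\min(n,\sqrt r)$. In particular, it does not settle how the count for a single data tree grows with $p$. Finally, our examples use edge lengths of very different sizes, and they tolerate only very small perturbations. It would be useful to know how many cells a line search meets when the data come from a model of gene tree evolution.

\end{document}
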